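\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Sob}{\mathcal{H}}
\newcommand{\Hol}{\mathfrak{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Dn}{\mathcal{D}_n}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bV}{\mathbf{V}}
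\newcommand{\bW}{\mathbf{W}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\epsilon}
\allowdisplaybreaks

\title{\bf Sharp Smoothness Conditions for Bayesian Projected Calibration of Computer Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which Mat\'ern priors make the posterior of the calibration parameter in Bayesian projected calibration asymptotically normal and efficient. Xie and Xu obtained this property when the prior and the physical system share a smoothness $\alpha>p/2$, where $p$ is the input dimension. We show that the exact condition in their setting is $\alpha>(p-2)/4$. We also show that the property holds for every square-integrable physical system, with no smoothness at all, if and only if $\alpha\ge(p-1)/2$. More generally, for physical systems of Sobolev smoothness $\beta$ and bounded model gradients of Sobolev smoothness $\gamma$, the exact range is $(p-1)/2-\beta\le\alpha\le\beta+\gamma-p/2$. If the physical system is also $\beta$-H\"older, the lower limit becomes $\alpha>(p-2)/2-\beta$. The convergence is in total variation, and all endpoints are settled. The lower limits come from a bias that a random design produces in a thin layer along the boundary of the design space.
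\end{abstract}

\section{Introduction}\label{sec:intro}

A computer model of a physical system usually contains parameters that cannot be measured and have to be inferred from field data. This task is called \emph{calibration}. \citet{KO} gave a Bayesian formulation that allows for a discrepancy between the model and the system. Because the parameter and the discrepancy are confounded, \citet{TW} took as the target the parameter value that brings the model closest to the system in $L_2$. They proved that projecting a kernel ridge regression estimate onto the model is semiparametrically efficient when the system belongs to the reproducing kernel Hilbert space (RKHS) of the kernel. Related methods are studied by \citet{Plumlee} and \citet{Tuo19}.

This paper concerns the \emph{Bayesian projected calibration} of \citet{XX}, in which each draw from a Gaussian process posterior is projected onto the computer model. Their main result, Theorem 2 there, is a Bernstein--von Mises (BvM) theorem for the projected draw. It assumes a uniform random design on $[0,1]^p$, a Mat\'ern prior of smoothness $\alpha>p/2$, a physical system that is both $\alpha$-H\"older and $\alpha$-Sobolev, and a model gradient in the RKHS of the prior. These assumptions exclude every discontinuous system, and they become more demanding as $p$ grows. The proof follows \citet{CR}. It uses $\alpha>p/2$ to obtain contraction faster than $n^{-1/4}$ and to control an empirical process, so it does not show how much smoothness the posterior itself needs.

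Other work describes the effect of a prior that is too smooth. \citet{Knapik} analyze linear functionals under Gaussian priors in the white noise model, where the bias is governed by the sum of the smoothness levels of the truth and the functional. \citet{Rosa} gives quantitative semiparametric BvM theorems in white noise and histogram models. These models have no random regression design. In regression, \citet{HMZ} and \citet{TZ} obtain asymptotic normality for linear functionals of kernel ridge regression at the Bayesian penalty level $1/n$, for regression functions in the RKHS. For rougher regression functions a second error appears, because the same observations supply both the responses and the smoothing weights. \citet{NR} call it own-observation bias and remove it by cross-fitting, which a posterior distribution does not do.

We find the exact order of this second error for the Mat\'ern posterior. The sampling model, the prior family and the procedure are those of \citet{XX}. The results are as follows.
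\begin{itemize}
\item[a)] \textbf{Exact threshold:} Under the other assumptions of \citet{XX}, the condition $\alpha>p/2$ can be replaced by $\alpha>(p-2)/4$, and by nothing weaker.
\item[b)] \textbf{No smoothness of the physical system:} If $\alpha\ge(p-1)/2$, and hence for every prior allowed by \citet{XX}, their smoothness assumption on the system can be deleted. For smaller $\alpha$ it cannot.
\item[c)] \textbf{Complete range of priors:} We allow arbitrary smoothness levels for the system and for the model gradient, and give conditions on $\alpha$ that are necessary and sufficient for the BvM limit to hold throughout the corresponding classes.
\item[d)] \textbf{Boundary bias:} We show that the own-observation bias is negligible in the interior of the design space, at every order of an expansion in the design. Its leading part is an explicit integral against the excess posterior variance near the boundary.
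\end{itemize}
The upper limit on $\alpha$ in c) is the one suggested by the white noise theory. To our knowledge, the lower limits and the expansion in d) are new. That Gaussian process variances are inflated near a boundary is known; \citet{BJS} study its effect on acquisition rules.

Section \ref{sec:form} describes the model and the procedure. Section \ref{sec:theory} states the results, and Section \ref{sec:disc} discusses their scope. The theorems are proved in the Appendix and the lemmas in the Supplementary Material that follows it.

\section{Problem Formulation}\label{sec:form}

\subsection{Background}

Let $\Omega=[0,1]^p$. The physical data $\Dn=(x_i,y_i)_{i=1}^n$ satisfy
\[
y_i=\eta_0(x_i)+e_i,\qquad i=1,\dots,n,
\]
where $\eta_0\in L_2(\Omega)$ is the physical system, the $x_i$ are uniform on $\Omega$, the $e_i$ are $\mathrm N(0,\sigma^2)$ with $\sigma>0$ known, and all these variables are independent. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L_2(\Omega)$, and $\|\cdot\|_\infty$ for the supremum norm. Inner products with vector-valued functions are taken componentwise.

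The computer model is a known function $y^s(x,\bth)$, with $\bth$ in a compact set $\Theta\subset\R^q$. For $\eta\in L_2(\Omega)$ put
\begin{equation}\label{eq:proj}
\bth^*_\eta=\argmin_{\bth\in\Theta}\|\eta-y^s(\cdot,\bth)\|_2^2,
\end{equation}
with any measurable choice in case of ties. The target of inference is $\bth_0^*=\bth^*_{\eta_0}$.

\subsection{Bayesian Projected Calibration}

The prior for $\eta$ is $\Pi=\mathrm{GP}(0,\tau^2\Psi_\alpha)$, where $\Psi_\alpha$ is the Mat\'ern covariance function with smoothness $\alpha>0$ and range $\psi>0$. Its spectral density is proportional to
\[
(\kappa^2+\|\xi\|^2)^{-m},\qquad m=\alpha+p/2,\quad\kappa=\sqrt{2\alpha}/\psi .
\]
The constants $\alpha,\psi,\tau$ do not depend on $n$. The posterior $\Pi(\cdot\mid\Dn)$ is Gaussian, and we denote its mean by $\widetilde\eta$. Inference is based on the distribution of $\bth^*_\eta$ when $\eta$ is drawn from this posterior. The point estimate $\bth^*_{\widetilde\eta}$ is the $L_2$-calibration estimate of \citet{TW} with kernel $\tau^2\Psi_\alpha$ and penalty $\sigma^2/n$.

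\section{Theoretical Properties}\label{sec:theory}

For $b\ge0$, let $\Sob_b$ be the space of restrictions to $\Omega$ of functions in the $L_2$-Sobolev space $\Sob_b(\R^p)$. For $b>0$, let $\underline b$ be the largest integer less than $b$, and let $\Hol_b$ be the space of functions on $\Omega$ with $\underline b$ bounded derivatives, those of order $\underline b$ being H\"older with exponent $b-\underline b$. We set $\Hol_0=L_\infty(\Omega)$ and note that $\Sob_0=L_2(\Omega)$.

The only global property of the posterior of $\eta$ that we need is consistency.

\begin{lemma}[Convergence of $\eta$]\label{lem:cons}
For every $\alpha>0$ and $\eta_0\in L_2(\Omega)$,
\[
\int\|\eta-\eta_0\|_2^2\,\Pi(\dd\eta\mid\Dn)=\oP(1).
\]
\end{lemma}

We impose the following conditions on the computer model.
\begin{itemize}
\item[A1] The map $\bth\mapsto y^s(\cdot,\bth)$ from $\Theta$ to $L_2(\Omega)$ is continuous. For $\eta=\eta_0$ the minimizer in \eqref{eq:proj} is unique and interior to $\Theta$.
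\item[A2] This map is twice continuously differentiable near $\bth_0^*$. With $\bg=(\partial y^s/\partial\bth)(\cdot,\bth_0^*)$, the matrices
\[
\bV_0=\frac{\partial^2}{\partial\bth\,\partial\bth\T}\|\eta_0-y^s(\cdot,\bth)\|_2^2\Big|_{\bth=\bth_0^*},
\qquad \bW=\int_\Omega\bg(x)\bg(x)\T\dd x
\]
are positive definite.
\item[A3] The components $g_1,\dots,g_q$ of $\bg$ belong to $\Sob_\gamma\cap L_\infty(\Omega)$, where $\gamma\ge0$.
\end{itemize}
The assumptions of Theorem 2 of \citet{XX} imply A1--A3 with $\gamma=\alpha+p/2$.

The next lemma comes from the first-order condition for \eqref{eq:proj}, as in the argument of \citet{TW}. Its error is multiplicative, so it can be used without any contraction rate for $\eta$.

\begin{lemma}[Linearization]\label{lem:lin}
Under A1 and A2 there is an $L_2$-ball around $\eta_0$ on which the minimizer in \eqref{eq:proj} is unique and interior, has a positive definite Hessian, and depends continuously differentiably on $\eta$. On this ball
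\begin{equation}\label{eq:lin}
\bth^*_\eta-\bth_0^*=2\overline\bV_\eta^{-1}\langle\eta-\eta_0,\bg\rangle,
\end{equation}
where $\overline\bV_\eta\to\bV_0$ as $\|\eta-\eta_0\|_2\to0$.
\end{lemma}

Let $\bS=4\sigma^2\bV_0^{-1}\bW\bV_0^{-1}$, the efficient covariance matrix of \citet{TW}. Let $\widehat\bth$ be any function of the data such that
\begin{equation}\label{eq:eff}
\widehat\bth-\bth_0^*=2\bV_0^{-1}\frac1n\sum_{i=1}^ne_i\bg(x_i)+\oP(n^{-1/2}).
\end{equation}
The BvM limit is the statement
\begin{equation}\label{eq:bvm}
\sup_E\Big|\Pi\big(\sqrt n(\bth^*_\eta-\widehat\bth)\in E\mid\Dn\big)-\mathrm N(\bm0,\bS)(E)\Big|=\oP(1),
\end{equation}
where $E$ ranges over the Borel subsets of $\R^q$. Whether it holds does not depend on the choice of $\widehat\bth$. The following two theorems are the main results.

\begin{theorem}[Asymptotic Normality]\label{thm:main}
Let $\alpha>0$ and $\beta\ge0$. Assume A1--A3, that $\alpha\le\beta+\gamma-p/2$, and that one of the following holds:
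\begin{itemize}
\item[(i)] $\eta_0\in\Sob_\beta$ and $\alpha+\beta\ge(p-1)/2$;
\item[(ii)] $\eta_0\in\Hol_\beta\cap\Sob_\beta$ and $\alpha+\beta>(p-2)/2$.
\end{itemize}
Then \eqref{eq:bvm} holds. Moreover, $\widehat\bth=\bth^*_{\widetilde\eta}$ satisfies \eqref{eq:eff}.
\end{theorem}

None of the three inequalities can be relaxed.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\alpha>0$ and $\beta\ge0$.
\begin{itemize}
\item[(a)] Let $\F=\Sob_\beta$ with $\alpha+\beta<(p-1)/2$, or let $\F=\Hol_\beta\cap\Sob_\beta$ with $\alpha+\beta\le(p-2)/2$. Take any computer model and any $\eta_0\in\F$ that satisfy A1--A3 with $\gamma=\alpha+p/2$, and suppose that $\bg$ is not identically zero on $\partial\Omega$. Then every neighborhood of $\eta_0$ in $\F$ contains a physical system that has the same calibration parameter and satisfies A1--A3, but under which \eqref{eq:bvm} fails. When the inequality on $\alpha+\beta$ is strict, this system can be chosen so that, for some $\delta>0$ and along a subsequence,
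\[
\Pi\big(\|\bth^*_\eta-\bth_0^*\|\le n^{-1/2+\delta}\mid\Dn\big)=\oP(1).
\]
\item[(b)] Let $\gamma\ge0$ and $\alpha>\beta+\gamma-p/2$. Then there are a model $y^s(x,\theta)=\theta g(x)$ and a system $\eta_0\in\Hol_\beta\cap\Sob_\beta$ that satisfy A1--A3, but for which \eqref{eq:bvm} fails.
\end{itemize}
\end{theorem}

For $\gamma=\alpha+p/2$ the upper limit on $\alpha$ holds automatically. The cases $\beta=\alpha$ and $\beta=0$ then give the following.

\begin{corollary}[Exact Thresholds]\label{cor:thr}
Consider the computer models and physical systems that satisfy A1--A3 with $\gamma=\alpha+p/2$, where $\alpha>0$. The limit \eqref{eq:bvm} holds
\begin{itemize}
\item[(i)] for all of them with $\eta_0\in\Hol_\alpha\cap\Sob_\alpha$ if and only if $\alpha>(p-2)/4$;
\item[(ii)] for all of them with $\eta_0\in L_\infty(\Omega)$ if and only if $\alpha>(p-2)/2$;
\item[(iii)] for all of them with $\eta_0\in L_2(\Omega)$ if and only if $\alpha\ge(p-1)/2$.
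\end{itemize}
\end{corollary}

For example, the experiments of \citet{XX} use $\alpha=5/2$, for which their theorem covers $\eta_0\in\Hol_{5/2}\cap\Sob_{5/2}$ and $p\le4$. By Corollary \ref{cor:thr}, the conclusion holds on that class exactly when $p\le11$, and on all of $L_2(\Omega)$ exactly when $p\le6$.

\begin{corollary}[Uncertainty Quantification]
Under the conditions of Theorem \ref{thm:main}, the coordinatewise posterior median of $\bth^*_\eta$ satisfies \eqref{eq:eff}. The coverage probability of the equal-tailed credible interval for each coordinate tends to its nominal level.
\end{corollary}

Indeed, by \eqref{eq:bvm} the posterior $u$-quantile of coordinate $k$ is $\widehat\theta_k+z_u(\Sigma_{kk}/n)^{1/2}+\oP(n^{-1/2})$, where $z_u$ is the standard normal quantile, and the central limit theorem applies to \eqref{eq:eff}.

\begin{remark}[Origin of the thresholds]
The posterior smooths at the scale $h\asymp n^{-1/(2\alpha+p)}$, so one observation has leverage of order $h^{2\alpha}$. The own-observation bias integrates this leverage against $\bg$ and a smoothing residual of size $h^\beta$. A constant leverage merely rescales the ordinary bias. The leverage differs appreciably from a constant only in a boundary layer of volume of order $h$. That layer contributes $h^{2\alpha+\beta+1/2}$ if the residual is controlled in $L_2$, and $h^{2\alpha+\beta+1}$ if it is controlled pointwise. Comparison with $n^{-1/2}\asymp h^{\alpha+p/2}$ gives (i) and (ii) of Theorem \ref{thm:main}. Theorem \ref{thm:bias} in the Appendix is the precise statement.
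\end{remark}

\begin{remark}[Non-Gaussian errors]
The proofs only use that the $e_i$ are independent and identically distributed, independent of the design, and have mean zero and variance $\sigma^2$. Both theorems hold for such errors if the posterior is still computed from the Gaussian likelihood.
\end{remark}

\section{Conclusion and Discussion}\label{sec:disc}

Bayesian projected calibration can fail to be efficient in two ways. A prior that is too smooth shrinks the functional of interest. A prior that is too rough gives too much leverage to observations near the boundary. Theorems \ref{thm:main} and \ref{thm:sharp} locate both transitions exactly. For a smooth computer model, any $\alpha\ge(p-1)/2$ yields asymptotically valid credible intervals with no knowledge of the smoothness of the physical system, even though the posterior of $\eta$ may then converge slowly.

The negative results concern this posterior and are not lower bounds for arbitrary estimators. The cancellation in the interior uses the stationarity of the prior and the uniformity of the design. We have not treated other designs or hyperparameters chosen from the data, and the thresholds may be different there.

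\appendix
\bigskip
\begin{center}{\large\bf APPENDIX}\end{center}

\section{Auxiliary Results}\label{app:aux}

Throughout, $n$ is large, and constants in $\lesssim$ do not depend on $n$. We regard the prior as a process on $\R^p$. Its RKHS is $\HH=\Sob_m(\R^p)$, with $\|u\|_\HH^2=c_\Psi\|(\kappa^2-\Delta)^{m/2}u\|_{L_2(\R^p)}^2$ for a constant $c_\Psi>0$ \citep[Theorem 10.12]{Wendland}. Put
\[
\lambda=\sigma^2/n,\qquad h=(c_\Psi\lambda)^{1/(2m)},\qquad\rho=h^{-p}/n,\qquad\eps_n=\sqrt{\rho\log n}.
\]
Then $h^m\asymp n^{-1/2}$ and $\rho\asymp h^{2\alpha}$, so $\eps_n$ decays polynomially in $n$. From now on $\HH$ carries the equivalent inner product
\[
\langle u,v\rangle_h=\langle u,v\rangle+\lambda\langle u,v\rangle_\HH .
\]
Let $G(x,z)=G_x(z)$ be its reproducing kernel. If the first term is integrated over $\R^p$ instead of $\Omega$, the reproducing kernel becomes $\Gamma_x=\Gamma(\cdot-x)$, where
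\[
\Gamma(z)=\frac1{(2\pi)^p}\int_{\R^p}\frac{\mathrm e^{\mathrm i\xi\T z}}{1+h^{2m}(\kappa^2+\|\xi\|^2)^m}\,\dd\xi .
\]
This is an equivalent kernel in the sense of \citet{Silverman}. Let $d(x)$ be the distance from $x$ to $\partial\Omega$, and let $\omega(x)=\{1+d(x)/h\}^{-2m}$. Since $2m>p\ge1$, we have $\int_{\R^p}\omega^2\le\int_{\R^p}\omega\lesssim h$.

The first auxiliary lemma shows that $G-\Gamma$ is a positive semidefinite kernel concentrated near the boundary.

\begin{lemma}\label{lem:ker}
For $x\in\Omega$ let $\Phi_x=(\Gamma_x|_{\Omega^c},G_x-\Gamma_x)$, an element of the Hilbert space $L_2(\Omega^c)\oplus\HH$, whose inner product and norm we mark by $\oplus$.
\begin{itemize}
\item[(i)] $|\Gamma(z)|\lesssim h^{-p}(1+\|z\|/h)^{-p-2m}$ for $z\in\R^p$.
\item[(ii)] For $x,z\in\Omega$, $G(x,z)=\Gamma(x-z)+\langle\Phi_x,\Phi_z\rangle_\oplus$ and $\|\Phi_x\|_\oplus^2\lesssim h^{-p}\omega(x)$. There is $c_0>0$ such that $\|\Phi_x\|_\oplus^2\gtrsim h^{-p}$ whenever $d(x)\le c_0h$.
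\item[(iii)] $\|\int_\Omega\Phi_xf(x)\dd x\|_\oplus\lesssim h^{1/2}\|f\|_\infty$ for all bounded $f$.
\end{itemize}
\end{lemma}

In particular $G(x,x)\lesssim h^{-p}$ on $\Omega$, and the \emph{excess leverage} $b_n(x)=\{G(x,x)-\Gamma(0)\}/n$ satisfies
\begin{equation}\label{eq:bn}
0\le b_n\lesssim\rho\,\omega\ \text{ on }\Omega,\qquad b_n(x)\gtrsim\rho\ \text{ if }x\in\Omega,\ d(x)\le c_0h .
\end{equation}

For $f\in L_2(\Omega)$ let $Af=\int_\Omega G_xf(x)\dd x$, so that $\langle Af,u\rangle_h=\langle f,u\rangle$ for $u\in\HH$. Expanding the square gives
\begin{equation}\label{eq:var}
\|f-u\|_2^2+\lambda\|u\|_\HH^2=\K(f)^2+\|u-Af\|_h^2,\qquad \K(f)^2:=\langle f,f-Af\rangle .
\end{equation}
As an operator on $L_2(\Omega)$, $A$ is therefore self-adjoint with $0\le A\le I$, and
\begin{equation}\label{eq:cs}
\|f-Af\|_2\le\K(f)\le\|f\|_2,\qquad|\langle f_1,f_2-Af_2\rangle|\le\K(f_1)\K(f_2).
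\end{equation}
To treat the Sobolev and H\"older cases together, define
\[
\|f\|_*=\inf\{\|f_1\|_\infty+h^{-1/2}\|f_2\|_2:\ f=f_1+f_2\text{ on }\Omega\}.
\]
Then $\langle|f|,\omega\rangle\lesssim h\|f\|_*$.

We use two extension theorems from \citet[Chapter VI]{Stein}. Functions in $\Hol_b$ extend to bounded functions of the same H\"older smoothness on $\R^p$. There is also a single extension operator that is bounded on $L_\infty$ and on all Sobolev spaces of integer order, and hence by interpolation on every $\Sob_b$. We denote such extensions by a bar.

\begin{lemma}\label{lem:app}
Let $0\le b\le m$.
\begin{itemize}
\item[(i)] $\K(f)\lesssim h^b\|f\|_{\Sob_b}$. For fixed $f\in\Sob_b$ with $b<m$, $\K(f)=o(h^b)$.
\item[(ii)] For fixed $f\in\Sob_b\cap L_\infty(\Omega)$ there are $f_h\in\HH$ with $\|f_h\|_\infty\lesssim1$ and $\|f-f_h\|_2+\|Af-f_h\|_h\lesssim h^b$.
\item[(iii)] For fixed $f\in\Hol_b$ with $b<m-1/2$, $\|f-Af\|_*\lesssim h^b$.
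\end{itemize}
\end{lemma}

We turn to the design. Let $\Pn$ be the empirical measure of the $x_i$, and let $\nu$ be $\Pn$ minus Lebesgue measure on $\Omega$. Write $\nu(f)=\int f\dd\nu$. For $f\in L_2(\Omega)$ define the random elements of $\HH$
\[
Zf=\int G_xf(x)\,\nu(\dd x),\qquad Yf=\int\Gamma_xf(x)\,\nu(\dd x).
\]
For $u,v\in\HH$,
\begin{equation}\label{eq:Z}
\langle Zf,u\rangle_h=\nu(fu),\qquad\langle(I+Z)u,v\rangle_h=\Pn(uv)+\lambda\langle u,v\rangle_\HH .
\end{equation}
Thus $Z$ is self-adjoint on $\HH$ and $I+Z$ is invertible. We write $\|Z\|$ for the operator norm on $\HH$.

The posterior mean minimizes $n^{-1}\sum_i\{y_i-u(x_i)\}^2+\lambda\|u\|_\HH^2$. The posterior covariance $\widetilde\Psi$ is $\lambda$ times the reproducing kernel of the second form in \eqref{eq:Z}. With $r=\eta_0-A\eta_0$, these facts read
\begin{equation}\label{eq:post}
\widetilde\eta-A\eta_0=(I+Z)^{-1}\Big(Zr+\frac1n\sum_{i=1}^ne_iG_{x_i}\Big),\qquad
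\widetilde\Psi(\cdot,x)=\lambda(I+Z)^{-1}G_x .
\end{equation}

\begin{lemma}\label{lem:Z}
We have $\|Z\|=\OP(\eps_n)$ and $\E\|Zf\|_h^2\lesssim\rho\|f\|_2^2$ for all $f\in L_2(\Omega)$. For fixed $g\in L_2(\Omega)$, the function $\widehat g=(I+Z)^{-1}Ag$ satisfies $\|\widehat g-g\|_2=\oP(1)$ and $\Pn(\widehat g-g)^2=\oP(1)$.
\end{lemma}

The next lemma expresses the cancellation in the interior: up to a boundary term, each power of $Y$ acts on average as a convolution.

\begin{lemma}\label{lem:chain}
Fix an integer $k\ge0$. For each bounded $v$ on $\Omega$ there is a function $R_kv$ with $\|R_kv\|_\infty\lesssim\rho^{(k+1)/2}\|v\|_\infty$ such that, for all $f\in L_2(\Omega)$,
\[
\E\,\nu(fY^kv)=\langle f,R_kv\rangle,\qquad\var\{\nu(fY^kv)\}\lesssim n^{-1}\rho^k\|f\|_2^2\|v\|_\infty^2 .
\]
There is a signed measure $\mu_k$ on $\R^p$, of total variation $\lesssim\rho^{(k+1)/2}$, such that for every bounded extension $\bar v$ of $v$,
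\[
|R_kv-\mu_k*\bar v|\lesssim\rho^{(k+1)/2}\|\bar v\|_{L_\infty(\R^p)}\,\omega\quad\text{on }\Omega .
\]
\end{lemma}

These lemmas lead to the expansion on which both main theorems rest.

\begin{theorem}[Bias Expansion]\label{thm:bias}
Let $\alpha>0$, $\eta_0\in L_2(\Omega)$, and $g\in\Sob_\gamma\cap L_\infty(\Omega)$ with $0\le\gamma\le m$. Then
\begin{align*}
\langle\widetilde\eta-\eta_0,g\rangle={}&\frac1n\sum_{i=1}^ne_ig(x_i)-\langle g,r\rangle-\langle b_ng,r\rangle\\
&+\OP\big(\eps_n\{h^\gamma\K(\eta_0)+\rho h\|r\|_*\}\big)+\oP(n^{-1/2}).
\end{align*}
Moreover, $|\langle g,r\rangle|\le\K(g)\K(\eta_0)$ and $|\langle b_ng,r\rangle|\lesssim\rho h\|r\|_*$.
\end{theorem}

The last lemma reduces the BvM limit to the behavior of
\[
\bB_n=\sqrt n\langle\widetilde\eta-\eta_0,\bg\rangle-\frac1{\sqrt n}\sum_{i=1}^ne_i\bg(x_i).
\]

\begin{lemma}\label{lem:red}
Assume A1 and A2, and let $\alpha>0$.
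\begin{itemize}
\item[(i)] If $\bB_n=\OP(1)$, the total variation distance between the posterior distribution of $\sqrt n(\bth_\eta^*-\widehat\bth)$ and $\mathrm N(2\bV_0^{-1}\bB_n,\bS)$ is $\oP(1)$.
\item[(ii)] If $\delta>0$ and $n^{-\delta}\|\bB_n\|\to\infty$ in probability along a subsequence, then along it $\Pi(\|\bth^*_\eta-\bth_0^*\|\le n^{-1/2+\delta}\mid\Dn)=\oP(1)$. In particular \eqref{eq:bvm} fails.
\end{itemize}
\end{lemma}

\section{Proof of Theorem \ref{thm:bias}}

The two final inequalities follow from \eqref{eq:cs} and \eqref{eq:bn}. Recall also that $\|r\|_2\le\K(\eta_0)\to0$.

\medskip\noindent\textbf{Step 1: A finite expansion.}
Take the inner product $\langle\cdot,\cdot\rangle_h$ of the first identity in \eqref{eq:post} with $Ag$. This gives
\[
\langle\widetilde\eta-\eta_0,g\rangle=-\langle g,r\rangle+\nu(r\widehat g)+\frac1n\sum_{i=1}^ne_i\widehat g(x_i).
\]
Given the design, $n^{-1}\sum_ie_i(\widehat g-g)(x_i)$ is centered with variance $\sigma^2n^{-1}\Pn(\widehat g-g)^2$. It is therefore $\oP(n^{-1/2})$ by Lemma \ref{lem:Z}.

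Let $g_h$ be as in Lemma \ref{lem:app}(ii), and fix an integer $J\ge2$ with $\eps_n^J=o(n^{-1/2})$. Applying $I+Z$ to both sides verifies that
\[
\widehat g=g_h+\sum_{k=1}^J(-1)^kZ^kg+(I+Z)^{-1}\big\{(Ag-g_h)+Z(g-g_h)+(-1)^{J+1}Z^{J+1}g\big\}.
\]
Since $g_h$ is uniformly bounded, $\nu(rg_h)=\OP(n^{-1/2}\|r\|_2)=\oP(n^{-1/2})$. The last term of the display has $\|\cdot\|_h$-norm $\OP(h^\gamma+\eps_n^J)$, and $\|Zr\|_h=\OP(\rho^{1/2}\|r\|_2)$. Hence, by \eqref{eq:Z},
\begin{equation}\label{eq:neu}
\nu(r\widehat g)=\sum_{k=1}^J(-1)^k\nu(rZ^kg)+\OP\big(\eps_nh^\gamma\K(\eta_0)\big)+\oP(n^{-1/2}).
\end{equation}

\medskip\noindent\textbf{Step 2: The term $k=1$.}
Put $H(x,z)=r(x)G(x,z)g(z)$. Since $\|G_x\|_2^2\le G(x,x)$, we have $\|H\|_{L_2(\Omega^2)}\lesssim h^{-p/2}$. Let $H^\circ$ be $H$ centered in each argument. Then $\nu(rZg)=n^{-2}\sum_{i,j}H^\circ(x_i,x_j)$.

The terms with $i\ne j$ form a degenerate $U$-statistic, with second moment at most $2n^{-2}\|H\|^2_{L_2(\Omega^2)}$. Replacing $H^\circ$ by $H$ in the terms with $i=j$ costs at most $3n^{-1}\|H\|_{L_2(\Omega^2)}$ in mean absolute value. Both errors are $\OP(\rho^{1/2}n^{-1/2})$. The remaining sum $n^{-2}\sum_iH(x_i,x_i)$ has variance $\lesssim\rho^2/n$. Consequently
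\begin{equation}\label{eq:k1}
\nu(rZg)=\langle b_ng,r\rangle+n^{-1}\Gamma(0)\langle g,r\rangle+\oP(n^{-1/2}),
\end{equation}
and the middle term is $O(\rho h^\gamma\K(\eta_0))$.

\medskip\noindent\textbf{Step 3: The stationary part of the terms $k\ge2$.}
Convolution with $\mu_k$ has norm $\lesssim\rho^{(k+1)/2}$ on $\Sob_\gamma(\R^p)$. Thus $\K(\mu_k*\bar g)\lesssim\rho^{3/2}h^\gamma$ by Lemma \ref{lem:app}(i). Lemma \ref{lem:chain} and \eqref{eq:cs} give
\begin{equation}\label{eq:stat}
\nu(rY^kg)=O\big(\rho^{3/2}\{h^\gamma\K(\eta_0)+h\|r\|_*\}\big)+\oP(n^{-1/2}).
\end{equation}

\medskip\noindent\textbf{Step 4: The boundary part of the terms $k\ge2$.}
For bounded $v$ put $\Xi_j(v)=\int\Phi_x\,(Y^jv)(x)\,\nu(\dd x)$. Apply Lemma \ref{lem:chain} with $f(x)$ equal to each coordinate of $\Phi_x$ in an orthonormal basis, and sum. By Lemma \ref{lem:ker}(ii) and (iii),
\begin{align}
\E\|\Xi_j(v)\|_\oplus^2&\lesssim\frac{\rho^j}n\|v\|_\infty^2\int_\Omega\|\Phi_x\|_\oplus^2\dd x+\Big\|\int_\Omega\Phi_x\,(R_jv)(x)\dd x\Big\|_\oplus^2\notag\\
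&\lesssim\rho^{j+1}h\|v\|_\infty^2 .\label{eq:Xi}
\end{align}
Let $D=Z-Y$. The second component of $\Xi_j(v)$ is $DY^jv$, so $\|DY^jv\|_h\le\|\Xi_j(v)\|_\oplus$.

Choose a nonrandom decomposition $r=r_1+r_2$ with $\|r_1\|_\infty+h^{-1/2}\|r_2\|_2\le2\|r\|_*$. For $r_2$ we use $Z^k-Y^k=\sum_{j=0}^{k-1}Z^{k-1-j}DY^j$. Since $k\ge2$, Lemma \ref{lem:Z} and \eqref{eq:Xi} yield
\[
|\nu(r_2(Z^k-Y^k)g)|\le\|Zr_2\|_h\sum_{j=0}^{k-1}\|Z\|^{k-1-j}\|DY^jg\|_h=\OP(\eps_n\rho h^{1/2}\|r_2\|_2).
\]
For $r_1$ we expand $(Y+D)^k$ according to the first and last occurrences of $D$:
\[
Z^k-Y^k=\sum_{i+j=k-1}Y^iDY^j+\sum_{i+j+l=k-2}Y^iDZ^lDY^j .
\]
The operators $Y$ and $D$ have symmetric kernels, so they are symmetric for the bilinear form $(u,v)\mapsto\nu(uv)$. By Lemma \ref{lem:ker}(ii) and \eqref{eq:Z},
\begin{align*}
\nu(r_1Y^iDY^jg)&=\langle\Xi_i(r_1),\Xi_j(g)\rangle_\oplus,\\
\nu(r_1Y^iDZ^lDY^jg)&=\langle DY^ir_1,Z^{l+1}DY^jg\rangle_h .
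\end{align*}
In the first line $i+j\ge1$, and the second line contains at least one factor $Z$. By \eqref{eq:Xi}, both are $\OP(\eps_n\rho h\|r_1\|_\infty)$. Therefore
\[
\nu(r(Z^k-Y^k)g)=\OP(\eps_n\rho h\|r\|_*).
\]
Inserting this, \eqref{eq:k1} and \eqref{eq:stat} into \eqref{eq:neu} proves the theorem. \qed

\section{Proof of Theorem \ref{thm:main}}

The upper limit on $\alpha$ says that $\beta+\gamma\ge m$. All hypotheses remain true if $\beta$ and $\gamma$ are replaced by their minima with $m$, so assume $\beta,\gamma\le m$. Let $g$ be a component of $\bg$.

If $\beta<m$, then $\K(\eta_0)=o(h^\beta)$ and $\K(g)=O(h^\gamma)$. If $\beta=m$, then $\K(\eta_0)=O(h^m)$ and $\K(g)=o(1)$. In both cases
\[
\K(g)\K(\eta_0)+\eps_nh^\gamma\K(\eta_0)=o(h^m).
\]

We next show, using only (i) or (ii), that
\begin{equation}\label{eq:small}
\rho h\|r\|_*=o(h^m).
\end{equation}
Under (i) we have $\rho h\|r\|_*\le\rho h^{1/2}\K(\eta_0)$. This is clearly $o(h^m)$ if $\beta=m$. If $\beta<m$ it is $o(h^{2\alpha+\beta+1/2})$, and $2\alpha+\beta+1/2\ge m$. Under (ii) we may assume $\beta<m-1/2$, since otherwise (i) holds. Lemma \ref{lem:app}(iii) then gives $\rho h\|r\|_*\lesssim h^{2\alpha+\beta+1}$, and $2\alpha+\beta+1>m$.

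Since $h^m\asymp n^{-1/2}$, Theorem \ref{thm:bias} shows that $\bB_n=\oP(1)$. Lemma \ref{lem:red}(i) gives \eqref{eq:bvm}. Finally, $\|\widetilde\eta-\eta_0\|_2=\oP(1)$ by Lemma \ref{lem:cons} and Jensen's inequality, so \eqref{eq:lin} with $\eta=\widetilde\eta$ gives \eqref{eq:eff}. \qed

\section{Proof of Theorem \ref{thm:sharp}}

We write points of $\R^p$ as $x=(x^{(1)},x')$, with $x'\in\R^{p-1}$.

\subsection*{Part (a)}

The hypotheses force $p\ge2$ and $\beta<m-1/2$. Also $\bg$ is continuous, because $m>p/2$. After relabeling and reflecting coordinates, there are a component $g$ of $\bg$ or $-\bg$, a constant $c>0$ and a closed ball $O\subset(0,1)^{p-1}$ such that $g\ge c$ on $[0,c]\times O$. Define
\[
L_n(f)=\langle b_ng,f-Af\rangle .
\]
By \eqref{eq:bn} and \eqref{eq:cs},
\begin{equation}\label{eq:L}
|L_n(f)|\lesssim\rho h^{1/2}\K(f)\le\rho h^{1/2}\|f\|_2 .
\end{equation}

\medskip\noindent\textbf{Step 1: A function in the boundary layer.}
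Fix a smooth nonzero $w\ge0$ supported in $O$. We claim that there is a smooth $\zeta$, compactly supported in $(0,\infty)$, such that
\begin{equation}\label{eq:vn}
v_n(x)=\zeta(x^{(1)}/h)\,w(x')\quad\text{satisfies}\quad L_n(v_n)\gtrsim\rho h .
\end{equation}
Take a smooth nonzero $\zeta_0\ge0$ supported in $(0,c_0)$, an integer $M\ge2m$ and a constant $T\ge1$. Put
\[
\chi(u)=\sum_{j=0}^M(-1)^j\binom Mj\zeta_0(u-jT),\qquad\chi_n(x)=\chi(x^{(1)}/h)\,w(x').
\]
For large $n$ the support of $\chi_n$ lies in $\Omega$, and $d(x)=x^{(1)}$ on the support of each summand. By \eqref{eq:bn}, the summand $j=0$ contributes at least $c_1\rho h$ to $\langle b_ng,\chi_n\rangle$. The others contribute at most $C_1\rho hT^{-2m}$ in absolute value. Here $c_1,C_1>0$ do not depend on $T$. Fix $T$ so large that $\langle b_ng,\chi_n\rangle\ge c_1\rho h/2$.

Let $u_n=h^{-2m}(\kappa^2-\Delta)^{-m}\chi_n$ and $f_n=u_n+\chi_n$. For $u\in\HH$,
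\[
\langle u_n,u\rangle_h=\langle u_n,u\rangle+\int_{\R^p}\chi_nu=\langle f_n,u\rangle .
\]
Hence $Af_n=u_n$, and $L_n(f_n)=\langle b_ng,\chi_n\rangle\ge c_1\rho h/2$.

In this paragraph a hat denotes the Fourier transform. The function $(u,x')\mapsto f_n(hu,x')$ has transform
\[
\widehat\chi(\xi_1)\widehat w(\xi')\big\{1+(\xi_1^2+h^2\kappa^2+h^2\|\xi'\|^2)^{-m}\big\}.
\]
Since $|\widehat\chi(\xi_1)|\lesssim|\xi_1|^M$ near zero, dominated convergence shows that this function converges in $L_2(\R^p)$ to $\zeta_*(u)w(x')$ for some $\zeta_*\in L_2(\R)$. Choosing $\zeta$ close to $\zeta_*$ in $L_2(0,\infty)$ makes $\limsup_nh^{-1/2}\|v_n-f_n\|_2$ as small as we please. Now \eqref{eq:L} gives \eqref{eq:vn}.

\medskip\noindent\textbf{Step 2: A fixed physical system.}
By scaling, $\|v_n\|_{\Sob_\beta}\lesssim h^{1/2-\beta}$ and $\|v_n\|_{\Hol_\beta}\lesssim h^{-\beta}$. Put
\[
a_n=h^{\beta-1/2}/\log n\ \text{ if }\F=\Sob_\beta,\qquad a_n=h^\beta\ \text{ if }\F=\Hol_\beta\cap\Sob_\beta .
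\]
Choose $n_1<n_2<\cdots$ so that the $v_{n_l}$ have disjoint supports and $\sum_l1/\log n_l<\infty$. For signs $\varsigma_l\in\{-1,1\}$ let $F=\sum_l\varsigma_la_{n_l}v_{n_l}$. The series converges absolutely in $\Sob_\beta$. In the second case its $\Hol_\beta$-norm is finite as well, because the summands have bounded $\Hol_\beta$-norms and any pair of points meets at most two of the supports.

Fix $t>0$, and let the signs be independent and uniform. Flipping $\varsigma_l$ changes $L_{n_l}(\eta_0+tF)$ by $2ta_{n_l}L_{n_l}(v_{n_l})$ in absolute value. For each $l$, the event
\begin{equation}\label{eq:sign}
|L_{n_l}(\eta_0+tF)|\ge ta_{n_l}L_{n_l}(v_{n_l})
\end{equation}
therefore has probability at least $1/2$. By the reverse Fatou lemma, some choice of signs satisfies \eqref{eq:sign} for infinitely many $l$. Fix such a choice.

The $g_k$ are linearly independent, so there are polynomials $P_1,\dots,P_q$ with $\langle P_j,g_k\rangle=1_{\{j=k\}}$. Set
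\[
\eta_1=\eta_0+tF-t\sum_{j=1}^q\langle F,g_j\rangle P_j .
\]
Then $\langle\eta_1-\eta_0,\bg\rangle=\bm0$, and $\|\eta_1-\eta_0\|_\F\lesssim t$ uniformly in the signs. For small $t$, Lemma \ref{lem:lin} shows that $\bth^*_{\eta_1}=\bth_0^*$ and that $\eta_1$ satisfies A1--A3 with the same $\bg$. By \eqref{eq:L}, $L_n(P_j)=o(h^m)$.

\medskip\noindent\textbf{Step 3: Failure of the limit.}
Let the data be generated by $\eta_1$, and apply Theorem \ref{thm:bias} with $\gamma=m$ and $r=\eta_1-A\eta_1$. The terms $\langle g,r\rangle$ and $h^m\K(\eta_1)$ are $o(h^m)$. Lemma \ref{lem:app} gives $\|r\|_*\lesssim a_n\log n$, so $\eps_n\rho h\|r\|_*=o(\rho ha_n)$. The quantity $s_n=\sqrt n\rho ha_n$ satisfies
\[
s_n\asymp h^{\alpha+\beta-(p-1)/2}/\log n\qquad\text{or}\qquad s_n\asymp h^{\alpha+\beta-(p-2)/2}
\]
in the two cases, so $s_n\gtrsim1$. By \eqref{eq:vn} and \eqref{eq:sign}, there is $c_2>0$ such that $\|\bB_n\|\ge c_2s_n$ with probability tending to one along a subsequence.

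If the inequality on $\alpha+\beta$ is strict, then $s_n$ grows polynomially and Lemma \ref{lem:red}(ii) applies. Otherwise $\F=\Hol_\beta\cap\Sob_\beta$ and $\alpha+\beta=(p-2)/2$. Then $\rho h\|r\|_*\lesssim h^m$, so $\bB_n=\OP(1)$ by Theorem \ref{thm:bias}. Since $\bB_n$ does not tend to zero in probability, Lemma \ref{lem:red}(i) shows that \eqref{eq:bvm} fails.

\subsection*{Part (b)}

If $\alpha+\beta\le(p-2)/2$, apply part (a) to $y^s(x,\theta)=\theta$, $\Theta=[-1,1]$ and the zero system. So assume $\alpha+\beta>(p-2)/2$. Then \eqref{eq:small} holds for every $\eta_0\in\Hol_\beta\cap\Sob_\beta$.

Let $f_n(x)=\cos(x^{(1)}/h)$, whose norms in $\Sob_b$ and $\Hol_b$ are $\lesssim h^{-b}$. Fix an integer $M\ge m$, and let $\nabla^M$ be the $M$th forward difference with step $\pi h$ in the first coordinate. Then $\nabla^Mf_n=(-2)^Mf_n$. For $u\in\HH$, Plancherel's theorem gives $\|\nabla^Mu\|_{L_2(\R^p)}\lesssim h^m\|u\|_\HH$. Taking $L_2$-norms over $\Omega\cap\{x^{(1)}\le1/2\}$, we obtain
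\[
1\lesssim\|f_n-u\|_2+h^m\|u\|_\HH\qquad\text{for all }u\in\HH .
\]
By \eqref{eq:var}, $\langle f_n,f_n-Af_n\rangle\gtrsim1$. Thus the bilinear forms
\[
(g,\eta_0)\mapsto(\log n)\,h^{-\beta-\gamma}\langle g,\eta_0-A\eta_0\rangle
\]
have unbounded norms on $(\Sob_\gamma\cap L_\infty(\Omega))\times(\Hol_\beta\cap\Sob_\beta)$. By the uniform boundedness principle, applied in each argument, they are unbounded at some fixed pair $(g,\eta_0)$. For this pair, $g\ne0$ and $|\langle g,r\rangle|\ge h^{\beta+\gamma}/\log n$ infinitely often.

The model $\theta g(x)$ satisfies A1--A3 when $\Theta$ is a sufficiently large interval. Since $\beta+\gamma<m$ and $\eps_n\log n\to0$, Theorem \ref{thm:bias} and \eqref{eq:small} show that $\|\bB_n\|$ grows polynomially in probability along a subsequence. Lemma \ref{lem:red}(ii) completes the proof. \qed

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

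\section{Proof of Lemma \ref{lem:lin}}

As $\|\eta-\eta_0\|_2\to0$, the criterion in \eqref{eq:proj} converges uniformly on $\Theta$. By A1, all its minimizers tend to $\bth_0^*$. Its gradient
\[
\mathbf F(\eta,\bth)=-2\Big\langle\eta-y^s(\cdot,\bth),\frac{\partial y^s}{\partial\bth}(\cdot,\bth)\Big\rangle
\]
is continuously differentiable near $(\eta_0,\bth_0^*)$. At that point it vanishes and has $\bth$-derivative $\bV_0$. For $\eta$ near $\eta_0$ the Hessian is therefore positive definite on a fixed ball around $\bth_0^*$, and the minimizer is the only zero of $\mathbf F(\eta,\cdot)$ in that ball. The implicit function theorem gives continuous differentiability.

Let $\overline\bV_\eta$ be the average of the Hessian over the segment from $\bth_0^*$ to $\bth^*_\eta$. Then
\[
\bm0=\mathbf F(\eta,\bth^*_\eta)=\mathbf F(\eta,\bth_0^*)+\overline\bV_\eta(\bth^*_\eta-\bth_0^*),\qquad
\mathbf F(\eta,\bth_0^*)=-2\langle\eta-\eta_0,\bg\rangle,
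\]
which is \eqref{eq:lin}. \qed

\section{Proof of Lemma \ref{lem:ker}}

\noindent\textbf{Step 1: Decay of $\Gamma$.}
The function $h^p\Gamma(h\,\cdot)$ is the inverse Fourier transform of $S(\xi)=\{1+(a^2+\|\xi\|^2)^m\}^{-1}$, where $a=\kappa h\le1$. The function $(a^2+\|\xi\|^2)^m$ is homogeneous in $(a,\xi)$ and smooth away from the origin. Hence, for every multi-index $k$ and uniformly in $a$,
\[
|\partial^k(S-1)|\lesssim(a+\|\xi\|)^{2m-|k|}\ \ (\|\xi\|\le2),\qquad
|\partial^kS|\lesssim\|\xi\|^{-2m-|k|}\ \ (\|\xi\|\ge1).
\]
Let $\chi_0$ be smooth, equal to one for $\|\xi\|\le1$ and to zero for $\|\xi\|\ge2$. Write
\[
S=\chi_0+\chi_0(S-1)+(1-\chi_0)S .
\]
The first term has a rapidly decreasing inverse transform. Split the second smoothly into a ball of radius $R\asymp a$ and dyadic annuli of radii $a\lesssim R\lesssim1$. Split the third into dyadic annuli of radii $R\gtrsim1$. Integration by parts bounds the inverse transform of the piece at radius $R$ by a constant times
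\[
R^p\min(R^{2m},R^{-2m})(1+R\|z\|)^{-M},
\]
for any fixed $M>p+2m$. The sum over dyadic $R$ is $\lesssim(1+\|z\|)^{-p-2m}$, which proves (i). In particular,
\begin{equation}\label{eq:tail}
\int_{\|z\|\ge t}|\Gamma(z)|\dd z\lesssim(1+t/h)^{-2m},\qquad t\ge0 .
\end{equation}

\medskip\noindent\textbf{Step 2: Growth outside $\Omega$.}
Let $\Omega_t=[-t,1+t]^p$. We claim that
\begin{equation}\label{eq:grow}
\|u\|_{L_2(\Omega_t)}\lesssim(t/h)^m\|u\|_h,\qquad u\in\HH,\quad t\ge h .
\end{equation}
Fix an integer $M\ge m$. For $t>1/(2M)$ the claim follows from $\|u\|_{L_2(\R^p)}\lesssim\|u\|_\HH\lesssim h^{-m}\|u\|_h$. For smaller $t$, divide $\Omega_t$ into $2^p$ cubes that meet at its center. For each cube let $\mathbf e\in\{-1,1\}^p$ point toward the center. If $z$ is in that cube, then $z+jt\mathbf e\in\Omega$ for $j=1,\dots,M$. Write
\[
u(z)=\sum_{j=0}^M(-1)^j\binom Mju(z+jt\mathbf e)-\sum_{j=1}^M(-1)^j\binom Mju(z+jt\mathbf e).
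\]
By Plancherel's theorem the first sum has $L_2(\R^p)$-norm $\lesssim t^m\|u\|_\HH$. The second has $L_2$-norm $\lesssim\|u\|_2$ on the cube. This proves \eqref{eq:grow}.

Now let $h\le t\le1$. For $R=t,2t,4t,\dots$, the shell $\{z\in\Omega^c:R\le t+d(z)<2R\}$ lies in $\Omega_{2R}$ and has volume $\lesssim R+R^p$. By the Cauchy--Schwarz inequality, \eqref{eq:grow} and $m>p/2$,
\begin{equation}\label{eq:ext}
\int_{\Omega^c}\frac{|u(z)|\,\dd z}{\{t+d(z)\}^{2m}}\lesssim h^{-m}\|u\|_h\sum_R(R^{1/2-m}+R^{p/2-m})\lesssim h^{-m}t^{1/2-m}\|u\|_h .
\end{equation}

\medskip\noindent\textbf{Step 3: Proof of (ii).}
Put $D_x=G_x-\Gamma_x$. The two reproducing properties give
\begin{equation}\label{eq:Dx}
\langle D_x,u\rangle_h=\int_{\Omega^c}\Gamma_xu,\qquad u\in\HH .
\end{equation}
Use this first with $u=G_z=\Gamma_z+D_z$ and then with $u=D_z$. We get
\[
D_x(z)=\int_{\Omega^c}\Gamma_x\Gamma_z+\langle D_x,D_z\rangle_h=\langle\Phi_x,\Phi_z\rangle_\oplus .
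\]

By (i) and \eqref{eq:tail}, $\int_{\Omega^c}\Gamma_x^2\lesssim h^{-p}\omega(x)$. To bound $D_x$, divide $\Omega^c$ into the shells $R\le h+\|z-x\|<2R$, where $R=2^j\{h+d(x)\}$ and $j\ge0$. Such a shell lies in $\Omega_{2R}$ and has volume $\lesssim R^p$, and $|\Gamma_x|\lesssim h^{2m}R^{-p-2m}$ on it. By \eqref{eq:grow} and \eqref{eq:Dx},
\[
\|D_x\|_h\lesssim\sum_Rh^mR^{-m-p/2}\lesssim h^{-p/2}\omega(x)^{1/2}.
\]
This proves the upper bound.

For the lower bound, Plancherel's theorem gives $\int_{\R^p}\Gamma^2\gtrsim h^{-p}$. Since $\Gamma$ is even, a half-space through $x$ carries half of $\int\Gamma_x^2$. The set $\Omega^c$ contains an open half-space at distance $d(x)$ from $x$. By (i), the slab between the two parallel hyperplanes carries at most a constant times $h^{-p}d(x)/h$. Hence $\int_{\Omega^c}\Gamma_x^2\gtrsim h^{-p}$ if $d(x)\le c_0h$ and $c_0$ is small.

\medskip\noindent\textbf{Step 4: Proof of (iii).}
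Let $v=\int_\Omega\Gamma_xf(x)\dd x$. By \eqref{eq:tail}, $|v|\lesssim\|f\|_\infty\omega$ on $\Omega^c$. The first component of $\int_\Omega\Phi_xf(x)\dd x$ is $v|_{\Omega^c}$, which therefore has norm $\lesssim h^{1/2}\|f\|_\infty$. By \eqref{eq:Dx}, the inner product of the second component with $u\in\HH$ is $\int_{\Omega^c}vu$. Its absolute value is $\lesssim h^{1/2}\|f\|_\infty\|u\|_h$ by \eqref{eq:ext} with $t=h$. \qed

\section{Proof of Lemma \ref{lem:app}}

Let $\varphi$ be a real Schwartz function with integral one whose Fourier transform is compactly supported and constant near zero. Put $f_t=t^{-p}\varphi(\cdot/t)*\bar f$, and let $\phi$ be the Fourier transform of $\bar f$. For $f\in\Sob_b$,
\[
\|f-f_h\|_2^2+\lambda\|f_h\|_\HH^2\lesssim\int\min\{1,h^{2m}(1+\|\xi\|^2)^m\}|\phi(\xi)|^2\dd\xi\lesssim h^{2b}\|f\|_{\Sob_b}^2 .
\]
For $b<m$ the integral is $o(h^{2b})$ by dominated convergence. Also $f_h$ is uniformly bounded if $\bar f$ is bounded. Parts (i) and (ii) now follow from \eqref{eq:var}.

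For (iii) we first treat two kinds of functions $v$. If $v$ is bounded, then
\[
v-Av=\Big(v-\int_\Omega\Gamma_xv(x)\dd x\Big)-\int_\Omega D_xv(x)\dd x ,
\]
so \eqref{eq:tail} and Lemma \ref{lem:ker}(iii) give
\begin{equation}\label{eq:rough}
\|v-Av\|_*\lesssim\|v\|_\infty .
\end{equation}

Next let $h\le t\le1$, and fix an integer $M>2m$. Suppose that $v$ is smooth, supported in $\Omega_t$, and satisfies $|\partial^kv|\lesssim t^{-|k|}$ for $|k|\le M$. The dyadic frequency block of $(\kappa^2-\Delta)^mv$ on which $1+\|\xi\|\asymp R$ has supremum norm $\lesssim R^{2m}\min\{1,(Rt)^{-M}\}$. These bounds sum to $O(t^{-2m})$. Thus
\[
v^\circ:=v-\Gamma*v=h^{2m}\,\Gamma*(\kappa^2-\Delta)^mv
\]
satisfies $|v^\circ|\lesssim(h/t)^{2m}$ on $\R^p$. Using \eqref{eq:tail} at exterior points with $d(z)\ge2\sqrt p\,t$, we obtain $|v^\circ|\lesssim h^{2m}(t+d)^{-2m}$ on $\Omega^c$.

The reproducing properties give $\langle\Gamma*v-Av,u\rangle_h=\int_{\Omega^c}v^\circ u$ for $u\in\HH$. By \eqref{eq:ext}, $\|\Gamma*v-Av\|_h\lesssim h^mt^{1/2-m}$. Since $v-Av=v^\circ+(\Gamma*v-Av)$,
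\begin{equation}\label{eq:smooth}
\|v-Av\|_*\lesssim(h/t)^{m-1/2}.
\end{equation}

Finally let $f\in\Hol_b$. All moments of $\varphi$ of positive order vanish, so $|\bar f-f_t|\lesssim t^b$ on $\R^p$. Put $t_j=2^jh$, and choose $J$ with $1/2<t_J\le1$. On $\Omega$,
\[
f=(f-f_h)+\sum_{j<J}(f_{t_j}-f_{t_{j+1}})+f_{t_J}.
\]
Apply \eqref{eq:rough} to the first term. The term at scale $t_j$, for $0\le j\le J$, is $O(t_j^b)$ and has frequencies $\lesssim1/t_j$. By Bernstein's inequality its derivatives of order $k$ are $O(t_j^{b-|k|})$. Multiply it by a cutoff that equals one on $\Omega$, is supported in $\Omega_{t_j}$, and has derivatives $O(t_j^{-|k|})$. This does not change it on $\Omega$, and \eqref{eq:smooth} applies. As $b<m-1/2$,
\[
\|f-Af\|_*\lesssim h^b+\sum_{j=0}^Jt_j^b(h/t_j)^{m-1/2}\lesssim h^b .
\]
This proves (iii). \qed

\section{Proofs of Lemmas \ref{lem:Z} and \ref{lem:cons}}

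\noindent\textbf{Lemma \ref{lem:Z}.}
By independence, $\E\|Zf\|_h^2\le n^{-1}\int_\Omega G(x,x)f(x)^2\dd x\lesssim\rho\|f\|_2^2$.

For the operator norm we follow \citet{Rudelson}. The noncommutative Khintchine inequality \citep{Buchholz} states that, for self-adjoint matrices $Q_i$, independent uniform signs $\varsigma_i$ and integers $l\ge1$,
\[
\E\tr\Big\{\Big(\sum_i\varsigma_iQ_i\Big)^{2l}\Big\}\le(2l)^l\tr\Big\{\Big(\sum_iQ_i^2\Big)^l\Big\}.
\]
Apply it conditionally on the design to the rank-one operators $Q_i=G_{x_i}\otimes G_{x_i}$ on $\HH$. They satisfy $Q_i^2\le Ch^{-p}Q_i$. Their average $A+Z$ has norm at most $1+\|Z\|$ and trace at most $Ch^{-p}$. Let $z=(\E\|Z\|^{2l})^{1/(2l)}$, which is finite. Symmetrization gives, for a constant $C'$ independent of $l$,
\[
z^{2l}\le(C'l\rho)^lh^{-p}\,\E(1+\|Z\|)^l\le(C'l\rho)^lh^{-p}(1+z)^l .
\]
With $l=\lceil\log n\rceil$ this yields $z^2\lesssim\eps_n^2(1+z)$. Hence $z\lesssim\eps_n$.

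In particular $\|(I+Z)^{-1}\|\le2$ with probability tending to one. Thus $u=\widehat g-Ag=-(I+Z)^{-1}ZAg$ satisfies $\|u\|_h=\OP(\rho^{1/2})$. Both $\|u\|_2^2$ and $\Pn u^2$ are at most $(1+\|Z\|)\|u\|_h^2$. Since $\E\,\Pn(Ag-g)^2=\|Ag-g\|_2^2\le\K(g)^2\to0$, the remaining assertions follow. \qed

\medskip\noindent\textbf{Lemma \ref{lem:cons}.}
We have $\E\|n^{-1}\sum_ie_iG_{x_i}\|_h^2\lesssim\rho$. By \eqref{eq:post} and Lemma \ref{lem:Z},
\[
\|\widetilde\eta-\eta_0\|_2\le\K(\eta_0)+\OP(\rho^{1/2}),\qquad\int_\Omega\widetilde\Psi(x,x)\dd x=\OP(\rho).
\]
Both tend to zero in probability, and the posterior risk is the square of the first quantity plus the second. \qed

\section{Proof of Lemma \ref{lem:chain}}

We have
\begin{equation}\label{eq:chain}
\nu(fY^kv)=\int f(z_0)\prod_{j=1}^k\Gamma(z_{j-1}-z_j)\,v(z_k)\ \nu(\dd z_0)\cdots\nu(\dd z_k).
\end{equation}

\noindent\textbf{Step 1: A moment formula.}
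Let $\mathcal I$ be a finite index set and $F$ a measurable function on $\Omega^{\mathcal I}$. Then
\begin{equation}\label{eq:mom}
\E\int F\,\dd\nu^{\otimes\mathcal I}=\sum_\pi n^{|\pi|-|\mathcal I|}\sum_{\pi'\le\pi}c(\pi',\pi)\int_{\Omega^{\pi'}}F_{\pi'},
\end{equation}
provided that the integrals obtained by identifying variables converge absolutely. Here $\pi$ ranges over partitions of $\mathcal I$ without singletons, $\pi'$ ranges over all refinements of $\pi$, and $|\pi|$ is the number of blocks. The function $F_{\pi'}$ is $F$ with the variables in each block of $\pi'$ set equal. The coefficient is $c(\pi',\pi)=\prod_{B\in\pi}(-1)^{l_B-1}(l_B-1)!$, where $l_B$ is the number of blocks of $\pi'$ inside $B$.

For a product $F=\prod_jf_j(z_j)$ of bounded functions, \eqref{eq:mom} is the moment--cumulant formula. Indeed, the joint cumulant of $(\nu(f_j))_{j\in B}$ is zero if $|B|=1$, and otherwise is $n^{1-|B|}$ times that of $(f_j(x_1))_{j\in B}$. Both sides of \eqref{eq:mom} are integrals of $F$ against finite signed measures, so the general case follows.

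\medskip\noindent\textbf{Step 2: A bound for graphs.}
Consider a connected multigraph, with loops allowed, that has $a$ vertices and $e$ edges. Attach a variable in $\R^p$ to each vertex and a factor $|\Gamma(z-z')|$ to each edge. Fix the variable at one vertex, the root, and integrate over the others. Choose a spanning tree, bound the other edges by $Ch^{-p}$, and integrate along the tree. By \eqref{eq:tail}, the result is
\begin{equation}\label{eq:graph}
\lesssim h^{-p(e-a+1)} .
\end{equation}
Suppose that the root is $x\in\Omega$ and some other variable lies outside $\Omega$. Then some edge of the tree has length at least $d(x)/a$. By \eqref{eq:tail}, this part of the integral is $\lesssim h^{-p(e-a+1)}\omega(x)$.

\medskip\noindent\textbf{Step 3: The mean.}
Apply \eqref{eq:mom} to \eqref{eq:chain}. Each pair $(\pi,\pi')$ gives a connected graph with $|\pi'|$ vertices and $k$ edges. Root it at the block containing the index $0$, and let $x$ be the variable there. Define $R_kv(x)$ as the sum of the resulting terms, with $f(x)$ omitted and all other variables integrated over $\Omega$. Since $|\pi|\le|\pi'|$ and $|\pi|\le(k+1)/2$, each term is at most a constant times $\|v\|_\infty$ multiplied by
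\[
n^{|\pi|-k-1}h^{-p(k+1-|\pi'|)}\le\rho^{k+1-|\pi|}\le\rho^{(k+1)/2}.
\]
Now replace $v$ by $\bar v$ and integrate over $\R^p$. By translation invariance the sum becomes $\mu_k*\bar v(x)$, for a signed measure $\mu_k$ whose total variation obeys the same bound. The last assertion of Step 2 bounds the error of this replacement.

\medskip\noindent\textbf{Step 4: The variance.}
Apply \eqref{eq:mom} to the product of two copies of \eqref{eq:chain}, so that $|\mathcal I|=2k+2$. The partitions $\pi$ in which no block meets both copies sum to the square of the mean. Consider any other $\pi$ and any $\pi'\le\pi$. The graph has $|\pi'|$ vertices, $2k$ edges and at most two components.

If it is connected, use $2|f(z)f(z')|\le f(z)^2+f(z')^2$, and root the graph at $z$ or $z'$ accordingly. By \eqref{eq:graph} the integral is $\lesssim h^{-p(2k+1-|\pi'|)}\|f\|_2^2\|v\|_\infty^2$. If there are two components, the integral factorizes and is $\lesssim h^{-p(2k+2-|\pi'|)}\|f\|_2^2\|v\|_\infty^2$. In this second case no block of $\pi'$ meets both copies, so $|\pi'|\ge|\pi|+1$.

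In both cases the term is at most a constant times $\|f\|_2^2\|v\|_\infty^2$ multiplied by
\[
n^{|\pi|-2k-2}h^{-p(2k+1-|\pi|)}=n^{-1}\rho^{2k+1-|\pi|}\le n^{-1}\rho^k,
\]
because $|\pi|\le k+1$. The number of terms depends only on $k$. \qed

\section{Proof of Lemma \ref{lem:red}}

Probabilities here refer to the joint distribution of the data and a posterior draw $\eta$. Let $\widehat\bg=(I+Z)^{-1}A\bg$ and $\widehat\bW=\int_\Omega\widehat\bg\,\bg\T$. The matrix $\widehat\bW$ is symmetric, and it tends to $\bW$ in probability by Lemma \ref{lem:Z}. By \eqref{eq:post}, given the data,
\[
\bU=\sqrt n\langle\eta-\widetilde\eta,\bg\rangle\sim\mathrm N(\bm0,\sigma^2\widehat\bW),\qquad
\mathrm{cov}\{\bU,\eta(x)\}=\sigma^2n^{-1/2}\widehat\bg(x).
\]
In particular $\sqrt n\langle\eta-\eta_0,\bg\rangle=\bB_n+\OP(1)$. By Lemmas \ref{lem:cons} and \ref{lem:lin}, $\|\bth^*_\eta-\bth_0^*\|\gtrsim\|\langle\eta-\eta_0,\bg\rangle\|$ with probability tending to one. This proves (ii).

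For (i), work on the event that $\widehat\bW$ is invertible, and put
\[
\eta^\circ=\eta-n^{-1/2}\widehat\bg\T\widehat\bW^{-1}\bU,\qquad
\eta[\bu]=\eta^\circ+n^{-1/2}\widehat\bg\T\widehat\bW^{-1}\bu\quad(\bu\in\R^q).
\]
Given the data, $\eta^\circ$ and $\bU$ are jointly Gaussian and uncorrelated, hence independent. Moreover $\langle\eta^\circ-\widetilde\eta,\bg\rangle=\bm0$ and $\|\eta^\circ-\eta_0\|_2=\oP(1)$. Define
\[
T_n(\bu)=\sqrt n\big(\bth^*_{\eta[\bu]}-\widehat\bth\big)-2\bV_0^{-1}\bB_n ,
\]
a map that depends only on $(\Dn,\eta^\circ)$. By \eqref{eq:lin}, \eqref{eq:eff} and $\bB_n=\OP(1)$, we have $T_n(\bm0)=\oP(1)$. The derivative of $\eta\mapsto\bth^*_\eta$ is continuous, and at $\eta_0$ it is $f\mapsto2\bV_0^{-1}\langle f,\bg\rangle$. Hence, on every ball, $T_n$ and its Jacobian converge uniformly in probability to $T(\bu)=2\bV_0^{-1}\bu$ and its Jacobian.

Every subsequence has a further subsequence along which these convergences, and $\widehat\bW\to\bW$, hold almost surely. Fix an outcome for which they hold, and an open ball $O\subset\R^q$. Eventually $T_n$ is a diffeomorphism on $O$, and $T_n(O)$ contains any given compact subset of $T(O)$. By the change of variables formula, the image under $T_n$ of the restriction of $\mathrm N(\bm0,\sigma^2\widehat\bW)$ to $O$ has a density that converges uniformly on that compact set to the density of $\mathrm N(\bm0,\bS)$. The compact set can be given $\mathrm N(\bm0,\bS)$-probability arbitrarily close to one. Therefore the conditional distribution of $T_n(\bU)$ given $(\Dn,\eta^\circ)$ converges in total variation to $\mathrm N(\bm0,\bS)$.

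It follows that this total variation distance tends to zero in probability along the full sequence, and in mean because it is bounded. Averaging over $\eta^\circ$ given $\Dn$ cannot increase its mean. Since $T_n(\bU)=\sqrt n(\bth^*_\eta-\widehat\bth)-2\bV_0^{-1}\bB_n$, this proves (i). \qed

\begin{thebibliography}{99}

\bibitem[B{\aa}nkestad et~al.(2026)]{BJS}
B{\aa}nkestad, M., Jarl, S., and Sj\"olund, J. (2026). Boundary variance inflation causes acquisition bias in Gaussian processes. arXiv:2606.07561.

\bibitem[Buchholz(2001)]{Buchholz}
Buchholz, A. (2001). Operator Khintchine inequality in non-commutative probability. \emph{Mathematische Annalen}, 319:1--16.

\bibitem[Castillo and Rousseau(2015)]{CR}
Castillo, I. and Rousseau, J. (2015). A Bernstein--von Mises theorem for smooth functionals in semiparametric models. \emph{The Annals of Statistics}, 43:2353--2383.

\bibitem[Hirshberg et~al.(2019)]{HMZ}
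Hirshberg, D. A., Maleki, A., and Zubizarreta, J. R. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

\bibitem[Kennedy and O'Hagan(2001)]{KO}
Kennedy, M. C. and O'Hagan, A. (2001). Bayesian calibration of computer models. \emph{Journal of the Royal Statistical Society, Series B}, 63:425--464.

\bibitem[Knapik et~al.(2011)]{Knapik}
Knapik, B. T., van der Vaart, A. W., and van Zanten, J. H. (2011). Bayesian inverse problems with Gaussian priors. \emph{The Annals of Statistics}, 39:2626--2657.

\bibitem[Newey and Robins(2018)]{NR}
Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

\bibitem[Plumlee(2017)]{Plumlee}
Plumlee, M. (2017). Bayesian calibration of inexact computer models. \emph{Journal of the American Statistical Association}, 112:1274--1285.

\bibitem[Rosa(2026)]{Rosa}
Rosa, P. (2026). Semiparametric Bernstein--von Mises theorems from Stein's method. arXiv:2609.37939.

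\bibitem[Rudelson(1999)]{Rudelson}
Rudelson, M. (1999). Random vectors in the isotropic position. \emph{Journal of Functional Analysis}, 164:60--72.

\bibitem[Silverman(1984)]{Silverman}
Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. \emph{The Annals of Statistics}, 12:898--916.

\bibitem[Stein(1970)]{Stein}
Stein, E. M. (1970). \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press.

\bibitem[Tuo(2019)]{Tuo19}
Tuo, R. (2019). Adjustments to computer models via projected kernel calibration. \emph{SIAM/ASA Journal on Uncertainty Quantification}, 7:553--578.

\bibitem[Tuo and Wu(2015)]{TW}
Tuo, R. and Wu, C. F. J. (2015). Efficient calibration for imperfect computer models. \emph{The Annals of Statistics}, 43:2331--2352.

\bibitem[Tuo and Zou(2024)]{TZ}
Tuo, R. and Zou, L. (2024). Asymptotic theory for linear functionals of kernel ridge regression. arXiv:2403.04248.

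\bibitem[Wendland(2004)]{Wendland}
Wendland, H. (2004). \emph{Scattered Data Approximation}. Cambridge University Press.

\bibitem[Xie and Xu(2021)]{XX}
Xie, F. and Xu, Y. (2021). Bayesian projected calibration of computer models. \emph{Journal of the American Statistical Association}, 116:1965--1982. arXiv:1803.01231.

\end{thebibliography}
\end{document}
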